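# A SHORT PROOF OF AMARI'S THIRD-ORDER COVARIANCE FORMULA IN CURVED EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A regular statistical model admits many efficient estimators, and the normal approximation does not tell them apart. Once their biases are removed, they differ in the next term of the covariance, which depends on how the model and the estimator are curved. The central result of the estimation theory in Amari (1987), his Theorem 3.4, makes this precise. For a bias-corrected efficient estimator $\hat u^*$ based on $N$ observations from a curved exponential family,

$$N\,\mathrm{Cov}[\hat u^{*a},\hat u^{*b}]=g^{ab}+N^{-1}g^{ac}g^{bd}g_{3cd}+O(N^{-3/2}),\tag{1.1}$$

$$g_{3ab}=\tfrac12(\Gamma^m)^2_{ab}+(H^e_M)^2_{ab}+\tfrac12(H^m_A)^2_{ab}.\tag{1.2}$$

Here $g^{ab}$ is the inverse Fisher information. The three non-negative terms come from the parametrization, the model and the estimator, respectively, and the last vanishes for the maximum likelihood estimator (m.l.e.).

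We give an elementary proof in all dimensions. As in Amari's theorem, the estimator is a smooth, consistent function of the sample mean. Since we treat actual covariances, we make explicit a tail condition: moments of some order above two grow at most polynomially in $N$. Every bounded estimator satisfies it. Cramér's condition is not needed, so lattice families are included.

The problem goes back to Fisher (1925). Rao (1961, 1963) treated multinomial models, and Ghosh and Subramanyam (1974) extended the results to exponential families with several parameters. Efron (1975) expressed the one-parameter variance through the statistical curvature. The tensor form (1.2) was developed by Amari (1982, 1985) and Amari and Kumon (1983); see also Kass and Vos (1997) and Amari and Nagaoka (2000). More recently, Hahn et al. (2024) showed that the higher-order variance of an efficient estimator is the same for all asymptotically linear bias corrections. Amir and Ghosh (2026) obtained a related expansion in normal coordinates, under hypotheses that make its cross terms negligible.

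These cross terms are the difficulty. The linear part of the estimator is correlated, at the order in question, with the quadratic part, the cubic part and the bias correction. Amari (1987) handles them through an inverted power series and the joint Edgeworth expansion of the estimator and an ancillary statistic. The direct method of moments evaluates them and finds that they cancel. A third method subtracts the normalized score and uses the identity behind the Cramér–Rao inequality (Rao, 1945). It needs a bound on the *derivative* of the remaining bias, which does not follow from a bound on that bias.

We follow the third method, but first replace the estimator by a cubic polynomial. The mean of a cubic is given by an exact formula of three terms, so its derivative can be read off. No distribution is expanded, no series is inverted, no cross term is evaluated separately, and no asymptotic remainder is differentiated. What remains is the variance of one quadratic form.

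The ingredients are classical. As far as I recall, the score is subtracted in this problem already by Rao (1963) and by Ghosh and Subramanyam (1974). Replacing a statistic by its Taylor polynomial is the delta method, as in Bhattacharya and Ghosh (1978). The final splitting of the squared mixture connection into blocks is Amari's. The contribution here is the short argument of §3.2, which combines the first two.

Chapter 2 gives the definitions and the moments of the sample mean. Chapter 3 proves (1.1) and (1.2), together with the accompanying criteria for first-, second- and third-order efficiency. Chapter 4 contains an example and remarks. The other topics of Amari's survey, such as tests and models beyond curved exponential families, are not treated.

## 2. ESTIMATORS IN A CURVED EXPONENTIAL FAMILY

### 2.1 Model, estimator and ancillary family

Let $S$ be an $n$-dimensional exponential family with densities $\exp\{\theta^ix_i-\psi(\theta)\}$, where $\theta$ ranges over an open set and repeated indices are summed. The mean of $x$ is $\eta_i=\partial\psi/\partial\theta^i$. Its covariance $g_{ij}=\partial\eta_i/\partial\theta^j$ is assumed positive definite. We write $\partial^i=\partial/\partial\eta_i$.

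The model $M$ is a smooth imbedding $\theta(u)$ of an open set $U\subset R^m$, with mean $\eta(u)$. We fix the true value $u_0$ and put $\eta_0=\eta(u_0)$.

Let $\bar x$ be the mean of $N$ independent observations. An estimator is $\hat u=f(\bar x)$, where $f:R^n\to U$ is measurable and does not depend on $N$. Its bias and its bias-corrected version are

$$\mu_N(u)=E_u[\hat u]-u,\qquad \hat u^*=\hat u-\mu_N(\hat u).$$

We use the following conditions, in which $\varepsilon>0$ and $K$ are any fixed constants.

**A₁.** The function $f$ is smooth near $\eta_0$, and $f(\eta(u))=u$ for $u$ near $u_0$ (consistency).

**A₂.** $E_u|\hat u|^{2+\varepsilon}=O(N^K)$, uniformly for $u$ near $u_0$.

**A₃.** The estimator $\hat u^*$ is well defined, and $E_{u_0}|\hat u^*|^{2+\varepsilon}=O(N^K)$.

Some tail condition is unavoidable, since otherwise the bias and covariance need not exist. Both A₂ and A₃ hold when $f$ is bounded, because then $|\hat u^*|\le3\sup|f|$. Any $f$ satisfying A₁ can be made bounded without changing it near $\eta_0$, and hence without changing any quantity in (1.2).

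The ancillary submanifolds $A(u)$ are the level sets of $f$. Choose functions $v^\kappa$, $\kappa=m+1,\dots,n$, with independent differentials, whose common zero set near $\eta_0$ is $M$. By A₁, $df$ is injective on the tangent space of $M$. Hence $w=(u,v)$, with $u=f(\eta)$, is a local coordinate system of $S$.

Indices $a,b,c,d,e,e'$ refer to $u$, indices $\kappa,\lambda,\nu,\rho$ to $v$, and indices $\alpha,\beta,\gamma,\delta$ to $w$. With $\partial_\alpha=\partial/\partial w^\alpha$, put

$$B^i_\alpha=\partial_\alpha\theta^i,\qquad B_{\alpha i}=\partial_\alpha\eta_i=g_{ij}B^j_\alpha,\qquad g_{\alpha\beta}=B^i_\alpha B_{\beta i}.$$

The matrices $g^{ab}$, $g^{\kappa\lambda}$ and $g^{\alpha\beta}$ are the inverses of $g_{ab}$, $g_{\kappa\lambda}$ and $g_{\alpha\beta}$, respectively. The ancillary family is *orthogonal* at $u$ when $g_{a\kappa}(u,0)=0$.

The mixture connection is

$$\Gamma^{(m)}_{\alpha\beta\gamma}=(\partial_\alpha B_{\beta i})B^i_\gamma .$$

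For an orthogonal family, the exponential curvature of $M$ and the mixture curvature of $A(u)$ are

$$H^{(e)}_{ab\kappa}=(\partial_aB^i_b)B_{\kappa i},\qquad H^{(m)}_{\kappa\lambda a}=\Gamma^{(m)}_{\kappa\lambda a}.$$

All three are symmetric in their first two indices. The squares in (1.2) are the following Gram matrices, evaluated at $(u_0,0)$:

$$\begin{aligned}
(\Gamma^m)^2_{ab}&=\Gamma^{(m)}_{cda}\Gamma^{(m)}_{ee'b}\,g^{ce}g^{de'},\\
(H^e_M)^2_{ab}&=H^{(e)}_{ac\kappa}H^{(e)}_{bd\lambda}\,g^{cd}g^{\kappa\lambda},\\
(H^m_A)^2_{ab}&=H^{(m)}_{\kappa\nu a}H^{(m)}_{\lambda\rho b}\,g^{\kappa\lambda}g^{\nu\rho}.
\end{aligned}$$

### 2.2 Moments and bias

When the true parameter is $u$, put $z=\bar x-\eta(u)$. Expand a product of components of $z$ as a sum over the observations. Every term in which some observation occurs exactly once has mean zero. Counting the other terms gives

$$E[z_i]=0,\qquad E[z_iz_j]=N^{-1}g_{ij},\qquad E[z_iz_jz_k]=N^{-2}T_{ijk},\tag{2.1}$$

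$$\mathrm{Cov}[z_iz_j,z_kz_l]=N^{-2}(g_{ik}g_{jl}+g_{il}g_{jk})+O(N^{-3}),\tag{2.2}$$

$$E|z|^{2k}=O(N^{-k}),\qquad k=1,2,\dots\tag{2.3}$$

Here $T_{ijk}$ is the third central moment of $x$. All moments of $x$ are smooth in $u$, so the bounds are locally uniform.

For a function $F$ of $\eta$, let

$$LF(u)=\tfrac12\,g_{ij}(u)\,\partial^i\partial^jF(\eta(u)).$$

If $F$ is a polynomial of degree at most three, (2.1) gives the exact formula

$$E_u[F(\bar x)]=F(\eta(u))+N^{-1}LF(u)+\tfrac16N^{-2}\,T_{ijk}(u)\,\partial^i\partial^j\partial^kF.\tag{2.4}$$

We write $Y=O_2(N^{-k/2})$ when $E|Y|^2=O(N^{-k})$. The next lemma turns Taylor's formula into a bound of this kind.

**Lemma 2.1.** Suppose that $E|Y_N|^{2+\varepsilon}$ grows at most polynomially in $N$, and that $|Y_N|\le C(|z|^k+N^{-k/2})$ whenever $|z|\le\delta$, for fixed $C,\delta>0$. Then $Y_N=O_2(N^{-k/2})$. The conclusion is locally uniform in $u$ when the hypotheses are.

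*Proof.* By (2.3), the event $|z|\le\delta$ contributes $O(N^{-k})$ to $E|Y_N|^2$. By Hölder's inequality, its complement contributes at most

$$(E|Y_N|^{2+\varepsilon})^{2/(2+\varepsilon)}\,\mathrm{Prob}(|z|>\delta)^{\varepsilon/(2+\varepsilon)}.$$

This probability decreases faster than every power of $N$, by (2.3) and Markov's inequality. ∎

Under A₁ and A₂, the lemma shows that $f(\bar x)$ differs from its cubic Taylor polynomial at $\eta(u)$ by $O_2(N^{-2})$. Hence (2.4) gives, uniformly near $u_0$,

$$\mu_N(u)=N^{-1}Lf(u)+O(N^{-2}).$$

Put $h=(Lf)\circ f$. Then $h$ is smooth near $\eta_0$, and

$$\hat u^*=f(\bar x)-N^{-1}h(\bar x)+O(N^{-2}),\qquad h(\eta(u))=Lf(u),\tag{2.5}$$

where the first relation holds uniformly for $\bar x$ near $\eta_0$, and the second for $u$ near $u_0$.

## 3. HIGHER-ORDER COVARIANCE OF EFFICIENT ESTIMATORS

### 3.1 Efficiency and orthogonality

From now on, quantities with no argument are evaluated at $u_0$. In particular, $z=\bar x-\eta_0$. The score of the sample is $NB^i_az_i$, and we normalize it as

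$$s^a=g^{ab}B^i_bz_i,\qquad \mathrm{Cov}[s^a,s^b]=N^{-1}g^{ab}.\tag{3.1}$$

Differentiating the identity $f^a(\eta(w))=u^a$ gives, for all $w$ near $(u_0,0)$,

$$(\partial^if^a)B_{\alpha i}=\delta^a_\alpha.\tag{3.2}$$

Put $D^{ai}=\partial^if^a-g^{ab}B^i_b$. By (3.2),

$$D^{ai}B_{ci}=0,\qquad D^{ai}B_{\kappa i}=-g^{ab}g_{b\kappa}.$$

The matrix $(B_{\alpha i})$ is invertible, so orthogonality at $u_0$ is equivalent to $D=0$, that is, to

$$\partial^if^a=g^{ab}B^i_b.\tag{3.3}$$

This says that the linear term of $f(\bar x)$ is $s$.

**Theorem 3.1.** Under A₁ and A₂,

$$N\,\mathrm{Cov}[\hat u^a,\hat u^b]=g^{ab}+D^{ai}D^{bj}g_{ij}+O(N^{-1}).$$

The leading term is at least $g^{ab}$, with equality if and only if the ancillary family is orthogonal at $u_0$.

*Proof.* By Lemma 2.1, $\hat u$ equals its quadratic Taylor polynomial in $z$ up to $O_2(N^{-3/2})$. By (2.1) and (2.2), its covariance is therefore $N^{-1}(\partial^if^a)(\partial^jf^b)g_{ij}+O(N^{-2})$. Substitute $\partial^if^a=g^{ac}B^i_c+D^{ai}$ and use $D^{ai}B_{ci}=0$. ∎

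The m.l.e. attains the bound (§3.4), so first-order efficiency is the same as orthogonality. There is no term of order $N^{-1/2}$, so an efficient estimator is also second-order efficient. This recovers Theorem 3.3 of Amari (1987).

### 3.2 Covariance and the Hessian of an estimator

Let $Q^{aij}=\partial^i\partial^jf^a(\eta_0)$ be the Hessian of the estimator.

**Theorem 3.2.** Under A₁–A₃, if $\hat u$ is efficient at $u_0$, then

$$\mathrm{Cov}[\hat u^{*a},\hat u^{*b}]=\frac{g^{ab}}{N}+\frac{Q^{aij}Q^{bkl}g_{ik}g_{jl}}{2N^2}+O(N^{-5/2}).\tag{3.4}$$

*Proof.* **1) Replace the estimator by a cubic.** Let $F$ be the Taylor polynomial of $f$ of degree three at $\eta_0$. Let $G$ be the Taylor polynomial of $h$ of degree one at $\eta_0$. Put

$$t=F(\bar x)-N^{-1}G(\bar x).$$

By (2.5), $\hat u^*-t=O(|z|^4+N^{-1}|z|^2+N^{-2})$ for small $z$. Lemma 2.1 gives $\hat u^*-t=O_2(N^{-2})$. Since $t-u_0=O_2(N^{-1/2})$, the Cauchy–Schwarz inequality shows that the covariances of $\hat u^*$ and $t$ differ by $O(N^{-5/2})$. It suffices to prove (3.4) for $t$.

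**2) Split off the score.** Keep $F$ and $G$ fixed, and let the parameter $u$ vary. By (2.4),

$$E_u[t]=F(\eta(u))+N^{-1}\{LF(u)-G(\eta(u))\}+N^{-2}R(u)\tag{3.5}$$

exactly, where $R$ is smooth and does not depend on $N$.

The first term is $u+O(|u-u_0|^4)$ by consistency. Both $LF(u)$ and $G(\eta(u))$ equal $Lf(u)+O(|u-u_0|^2)$, because $\partial^i\partial^j(F-f)$ and $G-h$ are $O(|\eta-\eta_0|^2)$. The expression in braces therefore has derivative zero at $u_0$, and

$$\partial_cE_u[t^a]\big|_{u_0}=\delta^a_c+O(N^{-2}).$$

A polynomial moment of an exponential family may be differentiated under the integral sign, so the left side equals $\mathrm{Cov}[t^a,NB^i_cz_i]$. Thus

$$\mathrm{Cov}[t^a,s^b]=N^{-1}g^{ab}+O(N^{-3}).$$

By (3.1), the residual $r=t-s$ satisfies $\mathrm{Cov}[r^a,s^b]=O(N^{-3})$. Hence

$$\mathrm{Cov}[t^a,t^b]=N^{-1}g^{ab}+\mathrm{Cov}[r^a,r^b]+O(N^{-3}).\tag{3.6}$$

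**3) Take the leading term of the residual.** By (3.3), the linear term of $F(\bar x)$ is $s$. The cubic term of $F(\bar x)$ and the linear term of $N^{-1}G(\bar x)$ are $O_2(N^{-3/2})$. Therefore

$$r^a=\text{constant}+\tfrac12Q^{aij}z_iz_j+O_2(N^{-3/2}).$$

The quadratic term is $O_2(N^{-1})$, so (2.2) gives

$$\mathrm{Cov}[r^a,r^b]=\tfrac12N^{-2}Q^{aij}Q^{bkl}g_{ik}g_{jl}+O(N^{-5/2}).$$

Substitution in (3.6) completes the proof. ∎

The excess over the Cramér–Rao bound is thus governed by half the squared Hessian of the estimator. It remains to write this Hessian in the coordinates $w$.

### 3.3 The Hessian and the curvatures

**Theorem 3.3** (Amari, 1987, Theorem 3.4). Under A₁–A₃, if $\hat u$ is efficient at all $u$ near $u_0$, then (1.1) holds at $u_0$ with

$$g_{3ab}=\tfrac12(\Gamma^m)^2_{ab}+(H^e_M)^2_{ab}+\tfrac12(H^m_A)^2_{ab}.$$

*Proof.* Differentiate (3.2) with respect to $w^\beta$, and then use (3.3). This gives

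$$Q^{aij}B_{\alpha i}B_{\beta j}=-g^{ab}\,\Gamma^{(m)}_{\alpha\beta b}.$$

Since $g_{ik}=B_{\alpha i}B_{\gamma k}g^{\alpha\gamma}$, Theorem 3.2 yields (1.1) with

$$g_{3ab}=\tfrac12\,\Gamma^{(m)}_{\alpha\beta a}\Gamma^{(m)}_{\gamma\delta b}\,g^{\alpha\gamma}g^{\beta\delta}.\tag{3.7}$$

By orthogonality the metric is block diagonal, so the sum splits according to the types of $\alpha$ and $\beta$. Two $u$-indices contribute $\frac12(\Gamma^m)^2_{ab}$. Two $v$-indices contribute $\frac12(H^m_A)^2_{ab}$. For the mixed blocks, differentiate the identity $B^i_aB_{\kappa i}=g_{a\kappa}(u,0)=0$ with respect to $u^c$:

$$H^{(e)}_{ac\kappa}+\Gamma^{(m)}_{c\kappa a}=0.$$

Each of the two mixed blocks therefore contributes $\frac12(H^e_M)^2_{ab}$. ∎

The weights $\frac12,1,\frac12$ arise because a symmetric matrix contains its off-diagonal block twice. The same expansion holds for the mean square error, since step 1 and (3.5) give $E[\hat u^*]-u_0=O(N^{-2})$.

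### 3.4 Third-order efficiency

The likelihood equation is

$$B^i_a(u)\{\bar x_i-\eta_i(u)\}=0.$$

Its Jacobian in $u$ at $(\bar x,u)=(\eta_0,u_0)$ is $-g_{ab}$. By the implicit function theorem, it has a locally unique root $f(\bar x)$, and this root satisfies A₁.

For $\bar x$ near $\eta_0$, the root is the m.l.e. Indeed, $\theta^i\bar x_i-\psi(\theta)$ is then smaller on a given small sphere about $\theta(u_0)$ than at its center. By concavity it is also smaller everywhere outside the sphere. Since $M$ is imbedded, the maximum over $M$ is attained near $u_0$.

In the coordinates $w$ of the m.l.e., the likelihood equation becomes the identity

$$B^i_a(u,0)\{\eta_i(u,v)-\eta_i(u,0)\}=0.$$

Differentiating once in $v$ at $v=0$ gives $g_{a\kappa}=0$. Differentiating twice gives $H^{(m)}_{\kappa\lambda a}=0$.

The first two terms of (1.2) involve only the parametrized model and its normal space, so they are the same for all efficient estimators. The third is a Gram matrix, which vanishes exactly when $H^{(m)}_{\kappa\lambda a}=0$. We have proved the following.

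**Theorem 3.4.** Among the estimators of Theorem 3.3, $g_{3ab}$ is minimal in the positive semidefinite order if and only if $H^{(m)}_{\kappa\lambda a}=0$ at $\eta_0$. The bias-corrected m.l.e. attains the minimum whenever A₂ and A₃ hold for it. In any case, the minimum is attained by correcting any bounded estimator that agrees with the m.l.e. near $\eta_0$.

## 4. EXAMPLE AND REMARKS

### 4.1 A normal parabola

An example shows the cancellation that step 2 makes it unnecessary to compute. Let $x$ be bivariate normal with unit covariance matrix and mean $(u,ku^2/2)$, and let $u_0=0$. Near the origin, the m.l.e. and its bias coefficient are

$$f=z_1+kz_1z_2+k^2\left(z_1z_2^2-\tfrac12z_1^3\right)+O(|z|^4),\qquad Lf(u)=-\tfrac12k^2u+O(u^2).$$

In the coefficient of $N^{-2}$ in the variance, the cubic term contributes $-k^2$ and the bias correction contributes $+k^2$. Only the contribution $k^2$ of the quadratic term $kz_1z_2$ survives. This is the squared curvature of the parabola at its vertex, as (1.2) requires.

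### 4.2 Other corrections and dependence on $N$

The proof of Theorem 3.2 uses the bias correction only through A₃ and (2.5). The values of $h$ away from $M$ are immaterial. Subject to A₃, the result therefore also holds for the explicit correction $\hat u-N^{-1}Lf(\hat u)$, and for the correction evaluated at the observed point, where $h(\eta)=\frac12g_{ij}(\eta)\partial^i\partial^jf(\eta)$. This agrees with the invariance found by Hahn et al. (2024).

Under A₂ and A₃, the proof also covers estimators $f(\bar x)+N^{-1}\phi(\bar x)$, with $f$ as in Theorem 3.3 and $\phi$ smooth near $\eta_0$. The bias is then $N^{-1}\{Lf(u)+\phi(\eta(u))\}+O(N^{-2})$, so the corrected version satisfies (2.5) with

$$h=(Lf+\phi\circ\eta)\circ f-\phi.$$

The formula itself fails under arbitrary dependence on $N$. Take $k=0$ in §4.1 and $\hat u=\bar x_1+N^{-1/2}\bar x_2$. This estimator is unbiased and first-order efficient, and all three terms of (1.2) vanish. Nevertheless, $N\,\mathrm{Var}[\hat u]=1+N^{-1}$.
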